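# Segmented Model Selection in Quantile Regression With Worst-Case Guarantees in Polynomial Time

Claude

*Autonomous unpublished manuscript*

This article shows that break point detection and variable selection in quantile regression can be carried out by a deterministic algorithm that is polynomial in both the sample size and the number of predictors, with a guarantee that holds for every dataset. The main step is an approximation theorem for regression depth. With $d$ coefficients, a fit is computed whose residual signs differ from those of any other fit in at most $O(d)$ times as many places as the sign imbalance of that other fit. Attaining a constant factor is NP-hard. The resulting segmentation has no more breaks than any piecewise model with balanced residual signs, and it is close to all such models at once. This yields finite-sample, distribution-free confidence statements on the number and locations of the breaks, and fully automatic consistent selection of breaks and variables. Lagged responses, arbitrary heteroscedasticity, and outliers in all variables can be accommodated. The distribution-free detection boundary is determined up to logarithms and differs from the Gaussian one.

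KEY WORDS: Ellipsoid method; Minimum description length; Regression depth; Residual signs; Structural breaks.

## 1. INTRODUCTION

Quantile regression (QR; Koenker and Bassett 1978) specifies one conditional quantile of a response and leaves the rest of its distribution free. This makes it attractive for studying structural breaks, which may affect some quantiles and not others (Qu 2008; Oka and Qu 2011). Aue, Cheung, Lee, and Zhong (2014) proposed to choose the breaks and the predictors together, without tuning parameters, by minimizing a minimum description length (MDL) criterion. Their work leaves three gaps. The theory takes the number of breaks as known. The criterion is minimized by a genetic algorithm with no running time guarantee. Finally, the method is meant to be usable without a true model, but nothing is proved in that case. Other results on segmented QR, such as Bai (1998), Ciuperca (2013), and Lee et al. (2018), are also asymptotic and need conditions on the design and the error density.

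Finite-sample statements can be based on residual signs. Davies and Kovac (2001) and Frick, Munk, and Sieling (2014) select the simplest fit whose residuals pass a multiscale test. Jula Vanegas, Behr, and Munk (2022), Fryzlewicz (2024), and Liu and Li (2024) developed sign-based break inference for piecewise constant quantiles, and Hore and Ramdas (2026) treat the number of distributional changes. These methods do not cover regression quantiles. With predictors, exact sign tests exist for a given coefficient vector (Chernozhukov, Hansen, and Jansson 2009; Coudin and Dufour 2009). To establish a break, however, all coefficient vectors must be excluded, and this is a nonconvex problem.

The same obstacle is familiar in robust statistics. The fit with the most balanced residual signs is the deepest regression of Rousseeuw and Hubert (1999); see also Adrover, Maronna, and Yohai (2004) and Gao (2020). Its exact algorithms are exponential in the number $d$ of coefficients (van Kreveld et al. 2008), and heuristics are used instead (Van Aelst et al. 2002).

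The main result here, Theorem 1, approximates the smallest sign imbalance within a factor $O(d)$ in polynomial time, on all data. To the author's knowledge, no earlier polynomial-time method attains any factor depending on $d$ alone. Theorem 2 turns this into a segmentation and variable selection procedure that closes all three gaps. The procedure uses a code length for signs. It is not the check-loss criterion of Aue et al. (2014), about which no new claim is made.

Section 2 introduces the notation and Section 3 the procedure. Section 4 states the results, Section 5 gives the algorithm, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. PIECEWISE QUANTILE REGRESSION AND RESIDUAL SIGNS

Fix $\tau\in(0,1)$. The data are $(X_t',y_t)$, $t=1,\dots,n$, with $n\ge10$, $X_t=(1,x_{t,1},\dots,x_{t,p})'$, and $d=p+1$. They are arbitrary numbers until Section 4.2. Intervals are sets of consecutive integers, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sgn}(0)=0$. The residual sign of $\theta\in\mathbb R^d$ at time $t$ is
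$$\psi_t(\theta)=\tau-1\{y_t\le X_t'\theta\}.$$

*Definition 1.* On an interval $I$, the *distance* between two fits and the *imbalance* of a fit are
$$\Delta_I(\theta,\tilde\theta)=\#\{t\in I:\psi_t(\theta)\ne\psi_t(\tilde\theta)\},\qquad D_I(\theta)=\max_{g\in\mathbb R^d}\sum_{t\in I}\psi_t(\theta)\operatorname{sgn}(X_t'g).$$

Thus $\Delta_I$ counts the observations lying between two fits. If $\tau=1/2$ and no residual vanishes, $|I|/2-D_I(\theta)$ is the regression depth of $\theta$. Neither quantity depends on the units of measurement. They satisfy
$$\Delta_I(\theta,\tilde\theta)\le D_I(\theta)+D_I(\tilde\theta),\qquad D_I(\tilde\theta)\le D_I(\theta)+\Delta_I(\theta,\tilde\theta).\tag{1}$$
The first inequality follows by taking $g=\pm(\tilde\theta-\theta)$, and the second is immediate.

A *piecewise model* consists of breaks $0=k_0<k_1<\dots<k_m<k_{m+1}=n$ and coefficient vectors $\theta_\ell$ for the segments $I_\ell=(k_{\ell-1},k_\ell]$, whose lengths are $n_\ell$. A *tolerance* is a nondecreasing concave function $\nu:[0,\infty)\to[0,\infty)$ with $\nu(1)\ge1$.

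*Definition 2.* A piecewise model is *balanced* if $D_J(\theta_\ell)\le\nu(|J|)$ for every $\ell$ and every interval $J\subset I_\ell$.

The importance of a break or a variable is measured by the number of signs that must change if it is left out. For $1\le h\le\min(n_\ell,n_{\ell+1})$, let
$$S_\ell(h)=\min_\theta\big\{\Delta_{(k_\ell-h,k_\ell]}(\theta,\theta_\ell)+\Delta_{(k_\ell,k_\ell+h]}(\theta,\theta_{\ell+1})\big\}.$$
With $I_\ell^\circ=\{t:k_{\ell-1}+n_\ell/4<t\le k_\ell-n_\ell/4\}$, let $T_{\ell,j}$ be the minimum of $\Delta_{I_\ell^\circ}(\theta,\theta_\ell)$ over all $\theta$ that give predictor $j$ the coefficient zero.

## 3. BREAK POINT DETECTION AND VARIABLE SELECTION USING RESIDUAL SIGNS

### 3.1 Estimation on One Interval

A vector $\hat\theta_I$ is called a *$K$-fit* on $I$ if
$$\Delta_I(\hat\theta_I,\theta)\le K\max\{D_I(\theta),1\}\qquad\text{for all }\theta\in\mathbb R^d.\tag{2}$$
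By (1), a minimizer of $D_I$ is a 2-fit. It can be found by enumeration in $n^{O(d)}$ operations. Section 5 constructs a $K$-fit with $K=864d$ in polynomial time. The procedure below may use either.

### 3.2 A Code Length for the Tolerance

Under a correct model with independent observations, the residual signs are Bernoulli variables and cannot be compressed. If $D_J(\theta)=x$, then tilting the Bernoulli code along $\operatorname{sgn}(X_t'g)$ on $J$ saves at least $2x^2/|J|$ nats, by Hoeffding's lemma. Naming $J$ and the halfspace costs at most $\log(2n^{d+1})$ nats. Requiring that this saving never exceed the cost by more than $\log(1/\alpha)$ gives
$$\nu(N)=\sqrt{\Lambda N},\qquad \Lambda=\tfrac12\log(2n^{d+1}/\alpha).\tag{3}$$
Here $\alpha\in(0,1)$ is an error probability. The default $\alpha=n^{-2}$ leaves nothing to be chosen. With it, $\Lambda$ has the order of the per-segment penalty of Aue et al. (2014).

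### 3.3 Break Point Detection

Compute a $K$-fit $\hat\theta_I$ on every interval. *Flag* $I$ if it has a partition into intervals $J_1,\dots,J_r$ such that
$$\sum_{i=1}^r\big\{\Delta_{J_i}(\hat\theta_I,\hat\theta_{J_i})-K\nu(|J_i|)\big\}>K\nu(|I|).\tag{4}$$
The left side is additive over the pieces, so dynamic programming maximizes it in polynomial time. Singletons are never flagged.

Set $\hat k_0=0$. Given $\hat k_{\ell-1}$, take a flagged interval $(a_\ell,b_\ell]$ with $a_\ell\ge\hat k_{\ell-1}$ and $b_\ell$ as small as possible, and put $\hat k_\ell=b_\ell-1$. When no such interval remains, let $\hat m$ be the number of breaks found and set $\hat k_{\hat m+1}=n$. On $\hat I_\ell=(\hat k_{\ell-1},\hat k_\ell]$ the fitted coefficient vector is $\hat\theta_{\hat I_\ell}$.

### 3.4 Variable Selection

Remove $\lceil|\hat I_\ell|/8\rceil$ observations from each end of $\hat I_\ell$, and call the remainder $C_\ell$. For $j=1,\dots,p$, compute a $K$-fit $\hat\theta^{(-j)}_{C_\ell}$ for the data without predictor $j$. Select predictor $j$ in segment $\ell$ if
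$$\Delta_{C_\ell}\big(\hat\theta_{C_\ell},\hat\theta^{(-j)}_{C_\ell}\big)>2K\nu(|C_\ell|).\tag{5}$$
The intercept is always kept, and no predictor is selected if $C_\ell$ is empty.

## 4. FINITE-SAMPLE RESULTS

### 4.1 Guarantees for Arbitrary Data

Running time is counted in arithmetic operations, comparisons, and square roots. It involves a number $M\ge2$ with the following property: every sign pattern $(\psi_t(\theta))_{t\le n}$ is attained throughout some ball of radius $1/M$ contained in $\{\|\theta\|\le M\}$. The same is required with any one predictor deleted. Such an $M$ always exists. If the data are $B$-bit integers in suitable units, Lemma 1 gives an explicit choice with $\log M=O(d(B+\log d))$. The number $M$ affects only the running time bound.

*Theorem 1.* For all data and every interval $I$, the deterministic algorithm of Section 5 uses a number of operations polynomial in $|I|$, $d$, and $\log M$. Its output satisfies
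$$\Delta_I(\hat\theta_I,\theta)\le864\,d\,\max\{D_I(\theta),1\}\qquad\text{for all }\theta\in\mathbb R^d.$$
In particular, $D_I(\hat\theta_I)\le(864d+1)\max\{\min_\theta D_I(\theta),1\}$.

The algorithm never evaluates $D_I$ and needs no bound on it. With these fits, the whole procedure of Section 3 runs in polynomial time.

*Theorem 2.* Apply the procedure of Section 3 to arbitrary data, with any tolerance and any $K$-fits. The following statements hold simultaneously for every balanced piecewise model.

- (a) Every flagged interval $(a,b]$ satisfies $a<k_\ell<b$ for some break $k_\ell$. Moreover, $\hat m\le m$.
- (b) The residual signs of the estimated model differ from those of the balanced model at no more than $5K(m+1)\,\nu(n/(m+1))$ time points.
- (c) If $S_\ell(h)>6K\nu(h)$, then $(k_\ell-h,k_\ell+h]$ is flagged, and some estimated break is at distance less than $h$ from $k_\ell$.
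- (d) Suppose that for each $\ell\le m$ the condition in (c) holds with some $h_\ell\le\min(n_\ell,n_{\ell+1})/10$. Then $\hat m=m$ and $|\hat k_\ell-k_\ell|<h_\ell$ for all $\ell\le m$. In each segment $\ell$, no predictor with coefficient zero is selected, and every predictor with $T_{\ell,j}>3K\nu(n_\ell)$ is selected.

Parts (a) and (b) need no minimal segment length, no minimal break size, and no bound on $m$.

### 4.2 Consistency With an Unknown Number of Breaks

Probability is needed only to show that a true model is balanced. Fix a piecewise model and write $\psi_t^0=\psi_t(\theta_\ell)$ for $t\in I_\ell$.

*Theorem 3.* In each of the following cases the model is balanced with probability at least $1-\alpha$.

- (a) Given $X_1,\dots,X_n$, the $\psi^0_t$ have mean zero and are $q$-dependent, and $\Lambda$ in (3) is multiplied by $q+1$. Independence is the case $q=0$.
- (b) The $\psi_t^0$ are martingale differences for a filtration $(\mathcal F_t)$, and $X_t$ is $\mathcal F_{t-1}$-measurable with values in a fixed finite set $\mathcal X$. Here $\Lambda$ in (3) is replaced by $\frac12\log(2n^2|\mathcal X|^p/\alpha)$.
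- (c) In every interval $J$, at most $\nu_0(|J|)$ of the pairs $(X_t,\psi_t^0)$ differ from those of a sequence satisfying (a) or (b). Here $\nu_0$ is nonnegative, nondecreasing, and concave, and $2\nu_0$ is added to the tolerance.

Part (b) covers lagged responses recorded to finite precision, without stationarity. Part (c) covers adversarial outliers in responses and predictors, as well as signs altered by rounding or misspecification. In all three cases, $\hat m$ is a lower confidence bound for $m$ at level $1-\alpha$. With the same probability, every flagged interval contains a break.

Suppose next that the observations are independent and identically distributed within segments, and independent across segments. Suppose also that $P(y_t\le X_t'\theta_\ell\mid X_t)=\tau$ on $I_\ell$. Call this a *piecewise iid model*. Let $\pi_\ell(\theta)=P(\psi_t(\theta)\neq\psi_t^0)$ for $t\in I_\ell$, and define
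$$\delta_\ell=\inf_\theta\{\pi_\ell(\theta)+\pi_{\ell+1}(\theta)\},\qquad \delta_0=\delta_{m+1}=1.$$
Let $\eta_\ell$ be the infimum of $\pi_\ell(\theta)$ over those $\theta$ that omit a predictor used by $\theta_\ell$. Set $\eta_\ell=1$ if $\theta_\ell$ uses none.

*Corollary 1.* Use the tolerance (3) and $K$-fits with $K\ge1$.

- (a) There is a universal constant $C$ with the following property. Suppose that a piecewise iid model satisfies
$$n_\ell\,\min(\delta_{\ell-1},\delta_\ell,\eta_\ell)^2\ge CK^2\Lambda\qquad\text{for all }\ell.$$
Then, with probability at least $1-2\alpha$, one has $\hat m=m$ and $|\hat k_\ell-k_\ell|\le CK^2\Lambda/\delta_\ell^2$ for all $\ell\le m$, and exactly the predictors with nonzero coefficients are selected.
- (b) Let $p$, $K$, $m$, the fractions $0<\lambda_1<\dots<\lambda_m<1$, and the vectors $\theta_\ell\ne\theta_{\ell+1}$ be fixed, and let $k_\ell=\lfloor\lambda_\ell n\rfloor$. Let $(X_t)$ be stationary, ergodic, and not concentrated on a proper subspace. Let the errors be independent of each other and of $(X_t)$. Within each segment, let them share a fixed law with $\tau$th quantile zero and a density bounded away from zero near zero. Take $\alpha=n^{-2}$. Then, with probability one, $\hat m$ and the selected predictors are correct for all large $n$, and $\hat k_\ell/n\to\lambda_\ell$.

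Part (b) gives the selection consistency sought by Aue et al. (2014), with $m$ unknown and without moment conditions. In part (a), both $m$ and $p$ may grow with $n$.

### 4.3 Lower Bounds

The first result concerns the factor in Theorem 1.

*Theorem 4.* Let $\tau=1/2$. For every constant $K$, computing a $K$-fit is NP-hard, even for data with entries in $\{-1,0,1\}$.

The proof also shows that a $K$-fit gives a $(K+1)$-approximation to the minimum number of points misclassified by a halfspace, whenever that minimum is positive. To the author's knowledge, the best polynomial-time factor for this special case is still linear in $d$ up to logarithms (Kearns and Li 1993). Replacing $d$ by $d^{1-\epsilon}$ in Theorem 1 would improve it.

The second result applies to all tests, whatever their running time.

*Theorem 5.* Let $L=2\lceil\log_2(2d)\rceil$, let $n\ge dL$ be even, and put $\bar\tau=\min(\tau,1-\tau)$. Consider piecewise iid models with two segments of length $n/2$. Suppose a test rejects with probability at most $\alpha$ whenever $\theta_1=\theta_2$. Then it rejects with probability at most $\alpha+1/(2d)$ under some model with
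$$\delta_1\ge\frac{\bar\tau}{4}\sqrt{\frac{d}{nL}}.$$

With $K=2$, the proof of Corollary 1(a) shows that $n\delta_1^2\ge C'd\log n$ suffices for detection, for a universal $C'$. The distribution-free boundary is therefore $n\delta_1^2\asymp d$ up to logarithms. For Gaussian errors of constant variance, by contrast, the classical $F$ test needs a noncentrality of order only $\sqrt d$. The polynomial-time procedure is guaranteed to succeed when $n\delta_1^2$ is a large multiple of $d^3\log n$.

The last result shows that minimizing the check loss cannot give Theorem 1, even with weights that downweight leverage points.

*Proposition 1.* Let $\tau=1/2$, $p=1$, and $I=(0,n]$. Let the predictor take each of the values $0,\,1/n,\,1-1/n,\,1$ exactly $n/4$ times. Fix any weights $v_t>0$. There are independent responses with $P(y_t\le0)=1/2$ such that, with probability at least $3/16-o(1)$, every minimizer $\tilde\theta$ of $\sum_t v_t|y_t-X_t'\theta|$ has $\Delta_I(\tilde\theta,0)\ge n/10$.

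In this example $D_I(0)=O_P(\sqrt n)$, so the fit of Theorem 1 has $\Delta_I(\hat\theta_I,0)=O_P(\sqrt n)$.

## 5. COMPUTATION USING SHRINKING ELLIPSOIDS

### 5.1 General Description

In this section $\nu\ge1$ is a number. The algorithm maintains an ellipsoid containing every $\theta$ with $\|\theta\|\le M$ and $D_I(\theta)\le\nu$. Each residual is divided by the width of the ellipsoid in the direction of its predictor vector, and a smoothed QR is solved inside the ellipsoid. If few scaled residuals are near zero, the solution is close in $\Delta_I$ to every such $\theta$. If many are near zero, they imply a quadratic constraint that removes a fixed fraction of the volume.

Several ingredients are known. Dividing residuals by a norm of the predictor occurs in bias-robust regression (Martin, Yohai, and Zamar 1989). Rescaling followed by normalization was used for halfspaces by Dunagan and Vempala (2008), and for regression with mostly noiseless responses by Diakonikolas, Park, and Tzamos (2021). Combining ellipsoids by adding quadratic forms is standard in set-membership estimation (Fogel and Huang 1982). The new element is the dichotomy above, proved in Lemmas 3 and 4.

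### 5.2 Implementation for a Given Tolerance

Put $\omega=1/(16d)$ and define the smoothed sign
$$\phi(r)=\tau-\tfrac12+\tfrac12\max\{-1,\min(1,r/\omega)\}.$$
The current ellipsoid is $E=\{c+Au:\|u\|\le1\}$ with $A$ invertible. Initially $E$ is the ball of radius $M$ about zero. The routine $\mathrm{FIT}(I,\nu)$ repeats the following steps, with all sums over $t\in I$.

*Scaling.* Set $\xi_t=A'X_t/\|A'X_t\|$ and $\beta_t=(y_t-X_t'c)/\|A'X_t\|$.

*Fitting.* Find $\hat u$ in the unit ball such that, with $r_t=\beta_t-\xi_t'\hat u$,
$$\sum_t\phi(r_t)\,\xi_t'(u-\hat u)\le1\qquad\text{whenever }\|u\|\le1.\tag{6}$$

*Stopping.* Set $w_t=\frac12(1-|r_t|/\omega)_+$ and $W=\sum_tw_t$. If $W\le24d\nu$, return $c+A\hat u$.

*Shrinking.* Otherwise let $Q=W^{-1}\sum_tw_t\xi_t\xi_t'$ and $u_0=(\mathrm{Id}+Q)^{-1}Q\hat u$. Replace $E$ by
$$\Big\{c+Au:\ (u-u_0)'(\mathrm{Id}+Q)(u-u_0)\le1+\frac1{2d}\Big\}.\tag{7}$$
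The new matrix $A$ is obtained from a Cholesky factorization. If more than $21d\log M$ shrinking steps have been made, stop and *reject* $\nu$.

The singular values of $A$ change by a bounded factor per round. This is the setting in which the usual rounding for ellipsoid methods applies (Grötschel, Lovász, and Schrijver 1988, chap. 3). Only exact arithmetic is analyzed here.

### 5.3 Removing the Tolerance

Run $\mathrm{FIT}(I,\nu)$ for $\nu=1,2,4,\dots$, up to the first power of two that is at least $|I|$. Denote the outputs by $\hat\theta^\nu$. Following the method of Lepski (1991), call $\nu$ *admissible* if every grid value $\tilde\nu\ge\nu$ is unrejected and satisfies
$$\Delta_I(\hat\theta^\nu,\hat\theta^{\tilde\nu})\le288\,d\,\tilde\nu.$$
The estimator $\hat\theta_I$ is the output for the smallest admissible $\nu$.

## 6. CONCLUSIONS

Segmentation and variable selection in QR admit a fully automatic polynomial-time solution whose guarantee does not presuppose a true model. Statistical statements follow from a single event, namely that the true residual signs are balanced.

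The results have limits. The constants are large, and no numerical performance is claimed. The polynomial-time guarantee is informative only for segments longer than a multiple of $d^3\log n$, so it does not cover $p>n$. Theorem 4 excludes a constant factor on worst-case data, but it does not show that a factor of order $d$ is necessary, and it says nothing about random data.

## APPENDIX: PROOFS

### A.1 Proofs of Section 4.1

*Lemma 1.* A number $M$ as in Section 4.1 exists. If all entries of the data are integers of absolute value at most $H\ge1$, one may take $M=2dH\Gamma$ with $\Gamma=\{(d+1)H\}^{d+1}$.

*Proof.* Raising the intercept of $\theta$ slightly preserves its sign pattern and makes all residuals nonzero. Hence each of the finitely many patterns is attained on an open set, which gives the first claim.

For the second, let $s_t=1$ where the pattern has $y_t\le X_t'\theta$, and $s_t=-1$ elsewhere. Maximize $\epsilon$ over $(\theta,\epsilon)$ subject to $\epsilon\le1$ and $s_t(X_t'\theta-y_t)\ge\epsilon$ for all $t$. The value is positive. By Cramer's rule, a minimal optimal face contains a point whose coordinates are ratios of integers of absolute value at most $\Gamma$. At this point $\epsilon\ge1/\Gamma$ and $\|\theta\|\le\sqrt d\,\Gamma$. Since $\|X_t\|\le\sqrt dH$, the ball of radius $1/M$ about $\theta$ has the required properties. The same argument applies with a predictor deleted. $\square$

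*Lemma 2.* For every invertible $A$ and every $\theta$, the vectors $\xi_t=A'X_t/\|A'X_t\|$ satisfy
$$\Big\|\sum_{t\in I}\psi_t(\theta)\xi_t\Big\|\le D_I(\theta).$$

*Proof.* Let $G$ be standard normal in $\mathbb R^d$ and let $v$ be a unit vector. Decomposing $v$ along the unit vector $\xi_t$ gives the classical identity $E[(G'v)\operatorname{sgn}(G'\xi_t)]=\sqrt{2/\pi}\,\xi_t'v$. Also, $\operatorname{sgn}(G'\xi_t)=\operatorname{sgn}(X_t'AG)$. The sum defining $D_I$ is odd in $g$, so its absolute value is at most $D_I(\theta)$. Therefore
$$\sqrt{2/\pi}\sum_t\psi_t(\theta)\xi_t'v=E\Big[(G'v)\sum_t\psi_t(\theta)\operatorname{sgn}(X_t'AG)\Big]\le D_I(\theta)\,E|G'v|=\sqrt{2/\pi}\,D_I(\theta).\qquad\square$$

Because Lemma 2 holds for all $A$, the scaling may depend on the responses in any way.

*Lemma 3.* Consider one round of $\mathrm{FIT}(I,\nu)$ and put $\hat\theta=c+A\hat u$. If $\theta=c+Au\in E$ and $D_I(\theta)\le\nu$, then
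$$\Delta_I(\hat\theta,\theta)\le\frac{6\nu}{\omega}+2W,\qquad\sum_tw_t\{\xi_t'(u-\hat u)\}^2\le6\nu+4\omega W.\tag{A.1}$$

*Proof.* Put $z_t=\xi_t'(u-\hat u)$, so that $|z_t|\le2$. Then
$$\psi_t(\theta)=\tau-1\{r_t\le z_t\},\qquad\psi_t(\hat\theta)=\tau-1\{r_t\le0\}.$$
Let $\chi_t$ indicate that these two signs differ, and let $\zeta_t=\{\phi(r_t)-\psi_t(\theta)\}z_t$. By (6) and Lemma 2,
$$\sum_t\zeta_t\le1+\nu\|u-\hat u\|\le3\nu.\tag{A.2}$$
It is claimed that
$$\zeta_t\ge\omega(\chi_t/2-w_t)\qquad\text{and}\qquad\zeta_t\ge w_t(|z_t|-2\omega).\tag{A.3}$$
Note that $\phi(r_t)=\tau-w_t$ if $r_t>0$, and $\phi(r_t)=\tau-1+w_t$ if $r_t\le0$. Note also that $w_t\le1/2$ and $|r_t|\ge\omega(1-2w_t)$.

Suppose $\chi_t=1$. Then either $0<r_t\le z_t$ or $z_t<r_t\le0$. In both cases $\zeta_t=(1-w_t)|z_t|$. This is at least $|r_t|/2\ge\omega(1/2-w_t)$, and it is also at least $w_t|z_t|$. So (A.3) holds.

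Suppose $\chi_t=0$. Then $\zeta_t=-w_tz_t$ if $r_t>0$, and $\zeta_t=w_tz_t$ if $r_t\le0$. If $\zeta_t\ge0$, it equals $w_t|z_t|$ and (A.3) holds. If $\zeta_t<0$, then $w_t>0$ and $z_t$ lies between $0$ and $r_t$. Hence $|z_t|\le|r_t|<\omega$, and $\zeta_t=-w_t|z_t|$ again satisfies (A.3).

Summing the first inequality of (A.3) and using (A.2) gives the first bound in (A.1). Summing the second gives $\sum_tw_t|z_t|\le3\nu+2\omega W$. The second bound follows from $z_t^2\le2|z_t|$. $\square$

*Lemma 4.* The routine $\mathrm{FIT}(I,\nu)$ uses polynomially many operations. If $D_I(\theta)\le\nu$ for some $\theta$, it does not reject, and its output satisfies $\Delta_I(\hat\theta^\nu,\theta)\le144d\nu$ for every such $\theta$.

*Proof.* First consider the fitting step. Let $N=|I|$ and $F(u)=\sum_t\Phi(\beta_t-\xi_t'u)$, where $\Phi'=\phi$. The function $F$ is $N$-Lipschitz, and its gradient is $8dN$-Lipschitz. The left side of (6) equals $-\nabla F(\hat u)'(u-\hat u)$.

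Start from $\hat u=0$. If (6) fails, it fails at $u=-\nabla F(\hat u)/\|\nabla F(\hat u)\|$. In that case replace $\hat u$ by $\hat u+\lambda(u-\hat u)$ with $\lambda=1/(32dN)$, as in Frank and Wolfe (1956). This lowers $F$ by at least $\lambda-16dN\lambda^2=1/(64dN)$. The total decrease is at most $N$, so (6) holds after at most $64dN^2$ steps. As there are $O(d\log M)$ rounds, the operation count is polynomial.

Next consider a shrinking step, so that $W>24d\nu$. Let $c+Au\in E$ have imbalance at most $\nu$. By (A.1),
$$(u-\hat u)'Q(u-\hat u)\le\frac{6\nu}{W}+4\omega\le\frac1{2d}.$$
Hence $\|u\|^2+(u-\hat u)'Q(u-\hat u)\le1+1/(2d)$. The left side equals $(u-u_0)'(\mathrm{Id}+Q)(u-u_0)$ plus its own minimum value, which is nonnegative. Thus $c+Au$ belongs to (7).

The matrix $Q$ is positive semidefinite with trace one, so $\det(\mathrm{Id}+Q)\ge2$. The volume is therefore multiplied by at most
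$$\{1+1/(2d)\}^{d/2}/\sqrt2\le e^{1/4}/\sqrt2<e^{-2/21}.$$

Finally let $D_I(\theta)\le\nu$. The initial ellipsoid contains a ball of radius $1/M$ on which the sign pattern, and hence the imbalance, is that of $\theta$. This ball remains inside every ellipsoid. Comparing volumes shows that at most $21d\log M$ shrinking steps occur, so the routine stops with $W\le24d\nu$. Applying (A.1) to the center of the ball gives $\Delta_I(\hat\theta^\nu,\theta)\le96d\nu+48d\nu$. $\square$

*Proof of Theorem 1.* Fix $\theta$. Since $D_I(\theta)\le|I|$, there is a smallest grid value $\nu^*\ge D_I(\theta)$, and $\nu^*\le2\max\{D_I(\theta),1\}$. By Lemma 4 and the triangle inequality, $\nu^*$ is admissible. The smallest admissible value is thus at most $\nu^*$, and
$$\Delta_I(\hat\theta_I,\theta)\le\Delta_I(\hat\theta_I,\hat\theta^{\nu^*})+\Delta_I(\hat\theta^{\nu^*},\theta)\le(288+144)\,d\,\nu^*.$$
The bound on $D_I(\hat\theta_I)$ follows from (1). $\square$

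*Proof of Theorem 2.* By (2) and balance,
$$\Delta_J(\hat\theta_J,\theta_\ell)\le K\nu(|J|)\qquad\text{for all intervals }J\subset I_\ell.\tag{A.4}$$
By construction, no estimated segment contains a flagged interval.

(a) Let $I\subset I_\ell$ and let $J_1,\dots,J_r$ partition $I$. The triangle inequality gives
$$\sum_i\Delta_{J_i}(\hat\theta_I,\hat\theta_{J_i})\le\Delta_I(\hat\theta_I,\theta_\ell)+\sum_i\Delta_{J_i}(\hat\theta_{J_i},\theta_\ell).$$
By (A.4), $I$ is not flagged. The sets $\{a_\ell+1,\dots,b_\ell-1\}$, $\ell\le\hat m$, are disjoint because $a_\ell\ge b_{\ell-1}-1$. Each contains a break, so $\hat m\le m$.

(b) Let $I$ be unflagged, and cut it at the breaks into pieces $J_i\subset I_{\ell(i)}$. The failure of (4), together with (A.4), gives
$$\sum_i\Delta_{J_i}(\hat\theta_I,\theta_{\ell(i)})\le K\nu(|I|)+2K\sum_i\nu(|J_i|).\tag{A.5}$$
Sum this over the estimated segments. There are at most $m+1$ of them, with at most $2(m+1)$ pieces in total. For a partition of $(0,n]$ into at most $r$ intervals, concavity bounds the sum of the tolerances by $r\nu(n/r)$. Since $\nu$ is nondecreasing, the total is at most $(1+4)K(m+1)\nu(n/(m+1))$.

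(c) If the window were unflagged, (A.5) would give $S_\ell(h)\le K\nu(2h)+4K\nu(h)\le6K\nu(h)$. So it is flagged and cannot lie inside one estimated segment.

(d) The $m$ windows are disjoint, and each has an estimated break strictly between its endpoints. With (a), this gives $\hat m=m$ and $|\hat k_\ell-k_\ell|<h_\ell$.

Each endpoint of $\hat I_\ell$ is then within $n_\ell/10-1$ of the corresponding endpoint of $I_\ell$. The number of points removed from each end lies between $0.1n_\ell$ and $0.15n_\ell+1$. Hence $I_\ell^\circ\subset C_\ell\subset I_\ell$.

Suppose predictor $j$ has coefficient zero in $\theta_\ell$. Deleting it cannot increase the imbalance of $\theta_\ell$. So both fits in (5) are within $K\nu(|C_\ell|)$ of $\theta_\ell$, and $j$ is not selected. If instead $T_{\ell,j}>3K\nu(n_\ell)$, the left side of (5) is at least $T_{\ell,j}-K\nu(|C_\ell|)>2K\nu(|C_\ell|)$. $\square$

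### A.2 Proofs of Section 4.2

*Proof of Theorem 3.* A vector $(\operatorname{sgn}(X_t'g))_t$ containing zeros is the average of two such vectors without zeros, obtained by moving the intercept of $g$ slightly up and down. So only vectors without zeros matter in $D_J$. On $N$ points there are at most $2\sum_{i\le p}\binom{N-1}{i}\le2N^p$ of them (Cover 1965).

(a) Condition on the design, and fix an interval $J$ and a sign vector $(s_t)$. Split $Z=\sum_{t\in J}s_t\psi_t^0$ into $q+1$ sums of independent terms, each term having mean zero and a range of length one. Hölder's inequality and Hoeffding's lemma give $Ee^{\lambda Z}\le\exp\{(q+1)\lambda^2|J|/8\}$. Hence $P(Z>x)\le\exp[-2x^2/\{(q+1)|J|\}]$. A union bound over at most $n^2$ intervals and $2n^p$ sign vectors proves the claim.

(b) There are at most $2|\mathcal X|^p$ relevant sign functions on $\mathcal X$. Each yields predictable signs $s_t$, so the Azuma–Hoeffding inequality gives $P(Z>x)\le\exp(-2x^2/|J|)$. A union bound again applies.

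(c) Altering one pair $(X_t,\psi_t^0)$ changes $D_J$ by at most two. $\square$

*Proof of Corollary 1.* The following form of the Vapnik–Chervonenkis inequality is used. Take $N$ independent observations and a class of sets of VC dimension at most $d$. With probability at least $1-e^{-x}$, all counts are within a universal multiple of $\sqrt{N(d+x)}$ of their means. This follows from symmetrization, chaining, and bounded differences (Devroye and Lugosi 2001, chaps. 2–4), none of which requires identical distributions.

The sets $\{(X,y):y\le X'\theta\}$ have VC dimension at most $d$, and so do their symmetric differences with a fixed set. Take $x=\log(n^2/\alpha)$. With probability at least $1-\alpha$ and a universal $C_0$,
$$\Delta_J(\theta,\theta_\ell)\ge E\Delta_J(\theta,\theta_\ell)-C_0\sqrt{\Lambda|J|}\qquad\text{for all }\ell,\ J\subset I_\ell,\ \theta.\tag{A.6}$$
By Theorem 3(a), the true model is also balanced with probability at least $1-\alpha$.

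(a) On both events,
$$S_\ell(h)\ge h\delta_\ell-2C_0\sqrt{\Lambda h},\qquad T_{\ell,j}\ge(n_\ell/2-1)\eta_\ell-C_0\sqrt{\Lambda n_\ell},$$
the second for every predictor used by $\theta_\ell$. Let $h_\ell$ be the smallest integer exceeding $(6K+2C_0)^2\Lambda/\delta_\ell^2$. For a large enough universal $C$, all conditions of Theorem 2(d) hold.

(b) Apply (A.6) conditionally on the design. By the Borel–Cantelli lemma, both events hold for all large $n$. The density condition gives a constant $c_1>0$ such that the conditional mean in (A.6) is at least
$$c_1\sum_{t\in J}\min\{|X_t'(\theta-\theta_\ell)|,1\}.$$
Choose $\rho>0$ smaller than every $\|\theta_\ell-\theta_{\ell+1}\|/2$ and every nonzero coefficient in absolute value. The function $u\mapsto E\min(|X_1'u|,1)$ is continuous and positive on $\{\|u\|=\rho\}$. Its ergodic averages converge uniformly on this compact set, because the summands are bounded and continuous in $u$. The summands are also nondecreasing along rays.

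Now let $J\subset I_\ell$ have endpoints asymptotic to two distinct multiples of $n$. It follows that $\Delta_J(\theta,\theta_\ell)$ eventually exceeds a positive multiple of $n$, uniformly over $\|\theta-\theta_\ell\|\ge\rho$. Hence $S_\ell(\lfloor\epsilon n\rfloor)$ grows linearly for each small rational $\epsilon>0$, and so does $T_{\ell,j}$ for each predictor in use. Since $\nu(n)=o(n)$, Theorem 2(d) completes the proof. $\square$

### A.3 Proofs of Section 4.3

*Proof of Theorem 4.* Guruswami and Raghavendra (2009) proved the following for every $\epsilon>0$. Given points $x_i\in\{-1,1\}^p$ with labels $s_i=\pm1$, such that some halfspace labels a fraction $1-\epsilon$ correctly, it is NP-hard to find a halfspace that labels a fraction $3/4$ correctly.

Let there be $N$ points. For each, form two observations with predictor vector $X_i=(1,x_i')'$ and responses $0$ and $s_i$. Let $\theta$ assign the label $+1$ when $X_i'\theta\ge0$. Take an optimal $\theta^*$, making $e^*$ errors, and scale it so that all $|X_i'\theta^*|<1$.

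The two residual signs of a correctly labeled point cancel, so $D_I(\theta^*)\le e^*$ on the full sample $I$. The residual signs at the zero responses determine the assigned labels. Hence a $K$-fit makes at most $e^*+K\max(e^*,1)$ errors. With $\epsilon=1/(4K+4)$ and $N\ge1/\epsilon$, this is at most $N/4$. $\square$

*Proof of Theorem 5.* The argument uses two priors with matching moments, as in Lepski, Nemirovski, and Spokoiny (1999). Put $\gamma=(\bar\tau/4)\sqrt{d/(nL)}$, so that $L\gamma\le\bar\tau/4$. Let $X_t$ be uniform on $d$ linearly independent vectors with first entry one, called cells. Any assignment of quantiles to cells is then linear in $X_t$.

For $j=0,\dots,L$, define a law $P_j$ on the labels $\{0,1,\dots,L+1\}$ by
$$P_j(0)=\tau-j\gamma,\qquad P_j(1)=\dots=P_j(L)=\gamma,\qquad P_j(L+1)=1-\tau-(L-j)\gamma.$$
Each cell receives an index $j$, and its observations draw independent labels from $P_j$. Labels $0$ and $L+1$ produce the responses $0$ and $2L+1$. For $0\le i<L/2$, labels $2i+1$ and $2i+2$ produce the responses $4i+1$ and $4i+2$ in the first segment. They produce $4i+3$ and $4i+4$ in the second.

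If $j=2i$, the distribution function equals $\tau$ at $4i+1/2$ in both segments. If $j=2i+1$, it equals $\tau$ on $[4i+1,4i+2)$ in the first segment and on $[4i+3,4i+4)$ in the second. Elsewhere it differs from $\tau$ by at least $\gamma$. Thus even indices in all cells give a model with $\theta_1=\theta_2$, and odd indices in all cells give a model with $\delta_1\ge\gamma$.

Let $U$ be binomial with parameters $L$ and $1/2$. Draw the cell indices independently from the law of $U$, conditioned to be even for the null mixture and odd for the alternative mixture. The $r$th moments of $U-L/2$ under the two conditional laws differ by
$$\mu_r=2E[(-1)^U(U-L/2)^r].$$
Write $U-L/2$ as half a sum of $L$ independent signs. Then $(-1)^U$ is their product, so $\mu_r=0$ for $r<L$. For $r\ge L$, Khintchine's inequality gives $\mu_r^2\le4(rL/4)^r$.

Let $\bar P=P_{L/2}$. Then $dP_j/d\bar P=1+(j-L/2)\gamma f$, where $f=1_{\{L+1\}}/\bar P(L+1)-1_{\{0\}}/\bar P(0)$. Under $\bar P$, the function $f$ has mean zero and variance $\sigma^2\le4/\bar\tau$.

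Condition on the design and consider a cell with $N$ observations. Expand the product densities into orthogonal terms. The squared $L^2(\bar P^{\otimes N})$ distance between the two mixture densities is
$$\sum_{r\ge L}\binom Nr(\gamma^2\sigma^2)^r\mu_r^2.$$
Since $E\binom Nr=\binom nrd^{-r}\le\{en/(dr)\}^r$, its expectation is at most
$$4\sum_{r\ge L}\Big(\frac{en\gamma^2L}{d\bar\tau}\Big)^r\le4\sum_{r\ge L}4^{-r}\le6\cdot4^{-L}.$$
The expected total variation distance in one cell is therefore at most $2\cdot2^{-L}$. Given the design, the cells are independent under both mixtures, and the responses are the same function of the labels. So the two mixtures are within $2d\,2^{-L}\le1/(2d)$ in total variation. The average rejection probability under the alternative mixture is thus at most $\alpha+1/(2d)$. $\square$

*Proof of Proposition 1.* By symmetry, assume that the two right design points carry total weight $V$ at least that of the two left points. Take independent fair signs $\epsilon_t$. Set $y_t=2\epsilon_t$ on the right and $y_t=\epsilon_t/(2n)$ on the left.

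Let $Z=\sum v_tx_t\epsilon_t$, summed over the right points. Then $EZ^2\ge2(1-1/n)^2V^2/n>4V^2/n^2$ and $EZ^4\le3(EZ^2)^2$. By the Paley–Zygmund inequality, $|Z|>V/n$ with probability at least $3/16$.

Suppose both right fitted values of a minimizer lie in $(-2,2)$. As a function of the slope, the right part of the objective then has derivative $-Z$, while the left part is $(V/n)$-Lipschitz. This is impossible when $|Z|>V/n$. On that event, some right fitted value is therefore at least 2 in absolute value.

Some left fitted value must then exceed $1/(2n)$ in absolute value. Otherwise the intercept and slope would be bounded in absolute value by $1/(2n)$ and $1$. At that design point all $n/4$ residual signs agree. With probability tending to one, each left point has at least $n/10$ responses of each sign, and the claim follows. $\square$

## REFERENCES

Adrover, J., Maronna, R. A., and Yohai, V. J. (2004), "Robust Regression Quantiles," *Journal of Statistical Planning and Inference*, 122, 187–202.

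Aue, A., Cheung, R. C. Y., Lee, T. C. M., and Zhong, M. (2014), "Segmented Model Selection in Quantile Regression Using the Minimum Description Length Principle," *Journal of the American Statistical Association*, 109, 1241–1256.

Bai, J. (1998), "Estimation of Multiple-Regime Regressions With Least Absolute Deviation," *Journal of Statistical Planning and Inference*, 74, 103–134.

Chernozhukov, V., Hansen, C., and Jansson, M. (2009), "Finite Sample Inference for Quantile Regression Models," *Journal of Econometrics*, 152, 93–103.

Ciuperca, G. (2013), "Quantile Regression in High-Dimension With Breaking," arXiv:1302.4244.

Coudin, E., and Dufour, J.-M. (2009), "Finite-Sample Distribution-Free Inference in Linear Median Regressions Under Heteroscedasticity and Non-Linear Dependence of Unknown Form," *Econometrics Journal*, 12, S19–S49.

Cover, T. M. (1965), "Geometrical and Statistical Properties of Systems of Linear Inequalities With Applications in Pattern Recognition," *IEEE Transactions on Electronic Computers*, 14, 326–334.

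Davies, P. L., and Kovac, A. (2001), "Local Extremes, Runs, Strings and Multiresolution," *The Annals of Statistics*, 29, 1–65.

Devroye, L., and Lugosi, G. (2001), *Combinatorial Methods in Density Estimation*, New York: Springer.

Diakonikolas, I., Park, J. H., and Tzamos, C. (2021), "ReLU Regression With Massart Noise," *Advances in Neural Information Processing Systems*, 34.

Dunagan, J., and Vempala, S. (2008), "A Simple Polynomial-Time Rescaling Algorithm for Solving Linear Programs," *Mathematical Programming*, 114, 101–114.

Fogel, E., and Huang, Y. F. (1982), "On the Value of Information in System Identification—Bounded Noise Case," *Automatica*, 18, 229–238.

Frank, M., and Wolfe, P. (1956), "An Algorithm for Quadratic Programming," *Naval Research Logistics Quarterly*, 3, 95–110.

Frick, K., Munk, A., and Sieling, H. (2014), "Multiscale Change Point Inference," *Journal of the Royal Statistical Society, Series B*, 76, 495–580.

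Fryzlewicz, P. (2024), "Robust Narrowest Significance Pursuit: Inference for Multiple Change-Points in the Median," *Journal of Business & Economic Statistics*, 42, 1389–1402.

Gao, C. (2020), "Robust Regression via Multivariate Regression Depth," *Bernoulli*, 26, 1139–1170.

Grötschel, M., Lovász, L., and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Berlin: Springer.

Guruswami, V., and Raghavendra, P. (2009), "Hardness of Learning Halfspaces With Noise," *SIAM Journal on Computing*, 39, 742–765.

Hore, R., and Ramdas, A. (2026), "Distribution-Free Inference on the Number of Changepoints," arXiv:2609.08234.

Jula Vanegas, L., Behr, M., and Munk, A. (2022), "Multiscale Quantile Segmentation," *Journal of the American Statistical Association*, 117, 1384–1397.

Kearns, M., and Li, M. (1993), "Learning in the Presence of Malicious Errors," *SIAM Journal on Computing*, 22, 807–837.

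Koenker, R., and Bassett, G. (1978), "Regression Quantiles," *Econometrica*, 46, 33–50.

Lee, S., Liao, Y., Seo, M. H., and Shin, Y. (2018), "Oracle Estimation of a Change Point in High-Dimensional Quantile Regression," *Journal of the American Statistical Association*, 113, 1184–1194.

Lepski, O. V. (1991), "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 454–466.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*, 113, 221–253.

Liu, Z., and Li, H. (2024), "Multiscale Quantile Regression With Local Error Control," arXiv:2403.11356.

Martin, R. D., Yohai, V. J., and Zamar, R. H. (1989), "Min-Max Bias Robust Regression," *The Annals of Statistics*, 17, 1608–1630.

Oka, T., and Qu, Z. (2011), "Estimating Structural Changes in Regression Quantiles," *Journal of Econometrics*, 162, 248–267.

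Qu, Z. (2008), "Testing for Structural Change in Regression Quantiles," *Journal of Econometrics*, 146, 170–184.

Rousseeuw, P. J., and Hubert, M. (1999), "Regression Depth," *Journal of the American Statistical Association*, 94, 388–402.

Van Aelst, S., Rousseeuw, P. J., Hubert, M., and Struyf, A. (2002), "The Deepest Regression Method," *Journal of Multivariate Analysis*, 81, 138–166.

van Kreveld, M., Mitchell, J. S. B., Rousseeuw, P., Sharir, M., Snoeyink, J., and Speckmann, B. (2008), "Efficient Algorithms for Maximum Regression Depth," *Discrete & Computational Geometry*, 39, 656–677.
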